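# THE INERTIAL NORMAL S-TYPE TSENG ALGORITHM WITHOUT A SOLVABILITY ASSUMPTION: CONVERGENCE OR ESCAPE TO INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu and Singh proved weak convergence of an inertial normal S-type Tseng algorithm for pseudo-monotone variational inequalities that have a solution. We analyse the same algorithm without assuming solvability. The operator is $L$-Lipschitz, and it is pseudo-monotone and sequentially weakly continuous on the feasible set. The stepsize is below $1/L$, and the inertial parameters obey an explicit bound weaker than the original one. If a solution exists, the iterates converge weakly to a solution. If none exists, every bounded set contains only $O(N/\log N)$ of the first $N$ iterates. In finite dimension, and for a class of feasible sets in Hilbert spaces, the whole sequence then tends to infinity in norm. A counterexample shows that this last conclusion fails in general Hilbert spaces, even for Tseng's original method and an operator that is affine and monotone on the feasible set.

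**Mathematics Subject Classification.** 47J20, 47J25, 65K15.

**Keywords.** Pseudo-monotone operator, Tseng's extragradient method, normal S-iteration, unsolvable variational inequality.

## 1. INTRODUCTION

Variational inequalities give a common formulation of optimality conditions, complementarity problems and equilibrium models. Let $C$ be a nonempty closed convex subset of a real Hilbert space $X$ and let $A:X\to X$. The problem $VI(C,A)$ asks for $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
We denote its solution set by $\Omega$. For unbounded $C$, this set can be empty even if $A$ is constant.

For monotone $L$-Lipschitz operators, the extragradient method of Korpelevich [13] solves (1.1) with two projections per iteration. Tseng's method [19] needs only one. It iterates the operator $T$ given by
$$Uz=P_C(z-\mu Az),\qquad Tz=Uz-\mu(AUz-Az),\qquad 0<\mu<1/L.\tag{1.2}$$
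Boţ, Csetnek and Vuong [6] proved its weak convergence for pseudo-monotone, sequentially weakly continuous operators. Boţ, Sedlmayer and Vuong [7] studied a relaxed version with the inertial term of Alvarez and Attouch [2]. Quasimonotone problems are treated in [14, 16, 20].

Sahu and Singh [18] combined Tseng's operator with inertia and the normal S-iteration of [17]:
$$z_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=T\big((1-\beta_n)z_n+\beta_nTz_n\big).\tag{1.3}$$
Their main result [18, Thm. 3.4] states that $\{x_n\}$ converges weakly to a solution for pseudo-monotone Lipschitz $A$, under a weak continuity hypothesis and restrictions on the parameters. Like the other convergence theorems just mentioned, it assumes that a solution exists.

For an averaged nonexpansive mapping no such assumption is needed: its iterates converge weakly to a fixed point if there is one, and tend to infinity in norm otherwise [4]. For pseudo-monotone problems in $\mathbb R^d$, Wang, Xiu and Zhang [21] obtained an alternative of this kind by modifying the extragradient method so that the distance from the starting point cannot decrease; see also [8]. Neither approach applies to (1.3). The operator $T$ need not be nonexpansive, and its quasi-nonexpansiveness says nothing when $\Omega=\emptyset$. A routine truncation of $C$ shows that the iterates are then unbounded. The difficulty is to decide whether they can keep returning to a bounded set.

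In this article we answer this question for the unmodified scheme (1.3). Let $A$ be Lipschitz on $X$, and pseudo-monotone and sequentially weakly continuous on $C$. Under the parameter condition (D) of Section 3, Theorem 3.6 gives the following.

- If $\Omega\ne\emptyset$, the iterates converge weakly to a solution. Condition (D) is weaker than the conditions of [18].
- If $\Omega=\emptyset$, each bounded set contains $O(N/\log N)$ of the first $N$ iterates.
- If $\Omega=\emptyset$ and $X$ is finite-dimensional, or more generally $C$ has property (P) of Definition 2.2, then $\|x_n\|\to\infty$. In finite dimension, the component of $x_n$ along one fixed recession direction is eventually comparable to $\max_{k\le n}\|x_k\|$.

Theorem 3.9 shows that property (P) cannot be omitted. To our knowledge, the statements for $\Omega=\emptyset$ are new even for Tseng's original method.

Section 2 contains definitions and lemmas, and Section 3 the main results. Section 4 gives two examples, one of which shows that (D) is sharp in the limit of small stepsizes.

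## 2. PRELIMINARIES

Weak convergence is denoted by $\rightharpoonup$. We write $f\lesssim g$ if $f\le Kg$ for a constant $K$ independent of the running variables, and $f\asymp g$ if $f\lesssim g\lesssim f$.

**Definition 2.1.** The operator $A$ is called

1. *monotone on $C$* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
2. *pseudo-monotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in C$;
3. *sequentially weakly continuous on $C$* if $v_k\in C$ and $v_k\rightharpoonup v$ imply $Av_k\rightharpoonup Av$.

**Definition 2.2.** The set $C$ has *property (P)* if it contains no sequence $\{v_k\}$ with $\|v_k\|\to\infty$ and $v_k/\|v_k\|\rightharpoonup0$.

Conditions of this type are familiar in recession analysis; compare [1]. Property (P) holds if $C$ lies in the sum of a bounded set and a finite-dimensional subspace. It also holds if $C$ lies in a translate of a cone $\{x:\langle x,a\rangle\ge\|x\|\}$.

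We shall use the closed convex cone
$$\mathcal K=\{e\in X:\ v+e\in C\text{ and }\langle Av,e\rangle\le0\text{ for all }v\in C\},$$
which appears in the existence theory of Crouzeix [9].

**Lemma 2.3** ([5]). *For $x,y\in X$ and $v\in C$,*
$$\langle x-P_Cx,v-P_Cx\rangle\le0,\qquad\big\|P_Cx-P_Cy-\tfrac12(x-y)\big\|\le\tfrac12\|x-y\|.$$

**Lemma 2.4** (Opial; see [5]). *Let $S\subset X$ be nonempty. If $\lim_n\|x_n-p\|$ exists for every $p\in S$ and every weak sequential cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.5** (Kirszbraun–Valentine; see [11]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Lemma 2.6.** *Let $A$ be continuous and pseudo-monotone on $C$.*

(a) *A point $p\in C$ belongs to $\Omega$ if and only if $\langle Av,v-p\rangle\ge0$ for all $v\in C$.*

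(b) *Every nonempty bounded closed convex set $C'\subset C$ contains a point $p$ with $\langle Av,v-p\rangle\ge0$ for all $v\in C'$.*

*Proof.* Part (a) is Minty's lemma [6, Prop. 1.1]. For the equally classical part (b), let $F\subset C'$ be finite. A continuous variational inequality on a finite-dimensional compact convex set is solvable [12]. By pseudo-monotonicity, a solution $p$ of $VI(\operatorname{conv}F,A)$ satisfies $\langle Av,v-p\rangle\ge0$ for $v\in F$. Hence the weakly compact sets $\{p\in C':\langle Av,v-p\rangle\ge0\}$, $v\in C'$, have the finite intersection property. □

The next lemma will be used to count returns to a ball.

**Lemma 2.7.** *Let $b_i\ge b_0>0$ and $\ell_i>0$ for $i\ge1$. Suppose that, for some $K>0$,*
$$\sum_{l=i+1}^{j}b_l\le Kb_i\max_{i\le l<j}\ell_l\qquad(1\le i<j).\tag{2.1}$$
*Then there is $c>0$ such that $\sum_{l<Q}\ell_l\ge cQ\log Q$ for all integers $Q\ge2$.*

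*Proof.* Fix an integer $1\le q\le Q/2$ and put $J=\lfloor Q/q\rfloor\ge2$. Let
$$m_r=\min\{b_l:(r-1)q<l\le rq\},\qquad g_r=\max\{\ell_l:(r-1)q<l<(r+1)q\}.$$
Apply (2.1) with an index $i$ that attains $m_r$ and with $j=(r+1)q$. This gives $qm_{r+1}\le Km_rg_r$, so
$$\prod_{r=1}^{J-1}\frac{Kg_r}{q}\ge\frac{m_J}{m_1}\ge\frac{b_0}{b_1}.$$
Put $K'=3Kb_1/b_0$. Each index $l$ occurs in the definition of at most two of the $g_r$. Therefore
$$2\sum_{l<Q}\log_+\frac{K'\ell_l}{q}\ge\sum_{r=1}^{J-1}\log\frac{K'g_r}{q}\ge J-1\ge\frac{Q}{3q}.$$
Now sum over $q$ and use $\sum_{q\ge1}\log_+(x/q)\le\int_0^x\log(x/t)\,dt=x$. We obtain
$$2K'\sum_{l<Q}\ell_l\ge\frac Q3\sum_{q\le Q/2}\frac1q\ge\frac Q6\log Q.\qquad\square$$

## 3. MAIN RESULTS

We study the algorithm of [18], allowing also the values $\beta_n=0$ and $\beta_n=1$.

**Algorithm 3.1.** Let $\mu\in(0,1/L)$ and $x_0,x_1\in X$. For $n\ge1$ compute
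$$\begin{cases}z_n=x_n+\alpha_n(x_n-x_{n-1}),\\ u_n=P_C(z_n-\mu Az_n),\\ y_n=(1-\beta_n)z_n+\beta_n[u_n-\mu(Au_n-Az_n)],\\ w_n=P_C(y_n-\mu Ay_n),\\ x_{n+1}=w_n-\mu(Aw_n-Ay_n).\end{cases}$$

Put $s=\mu L$ and $\kappa=(1-s)/(1+s)$. For $\beta\in[0,1]$ define
$$\nu(\beta,s)=\frac{\beta(\kappa+1-\beta)+\kappa t^2}{(\beta+t)^2},\quad\text{where}\quad t=\min\Big\{1+\beta s(2+s),\ 1+\frac{1-\beta}{\kappa}\Big\}.$$
Our assumptions are the following.

- **(A1)** $A$ is $L$-Lipschitz on $X$ and pseudo-monotone on $C$.
- **(A2)** If $v_k\rightharpoonup z$ and $v_k-Tv_k\to0$, then $z\in\Omega$.
- **(D)** $0\le\alpha_n\le\alpha<1$, $0\le\beta_n\le1$, and $\dfrac{\alpha(1+\alpha)}{(1-\alpha)^2}<\inf_n\nu(\beta_n,s)$.

Proposition 3.3 shows that (A2) follows from weak continuity. For $\beta_n\equiv0$ the algorithm is the inertial Tseng method, and the bound in (D) is that of [7] without relaxation. Tseng's method itself, $\alpha_n\equiv\beta_n\equiv0$, always satisfies (D).

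We first prove four propositions, none of which requires a solution to exist.

**Proposition 3.2.** *Assume (A1). Let $z\in X$, $u=Uz$ and $g=z-Tz$.*

(a) *We have $(1-s)\|z-u\|\le\|g\|\le(1+s)\|z-u\|$, and $\langle g-\mu Au,v-u\rangle\le0$ for all $v\in C$.*

(b) *If $p\in C$ and $\langle Au,u-p\rangle\ge0$, then $\|Tz-p\|^2\le\|z-p\|^2-\kappa\|g\|^2$.*

(c) *If $y=z-\beta g$ with $\beta\in[0,1]$, then $\|y-Ty\|\le(1+\beta s(2+s))\|g\|$.*

*Proof.* (a) Use $\|Tz-u\|\le s\|z-u\|$, the identity $g-\mu Au=(z-\mu Az)-u$, and Lemma 2.3.

(b) This is Tseng's estimate. By (a), $\langle g,u-p\rangle\ge0$, so
$$\|z-p\|^2-\|Tz-p\|^2=\|z-u\|^2-\|Tz-u\|^2+2\langle g,u-p\rangle\ge(1-s^2)\|z-u\|^2\ge\kappa\|g\|^2.$$

(c) Put $w=Uy$ and $\Delta=(z-\mu Az)-(y-\mu Ay)$. Then $\|\Delta-\beta g\|\le s\beta\|g\|$ and
$$y-Ty=\big(g-\tfrac12\Delta\big)+\big(u-w-\tfrac12\Delta\big)-\mu(Au-Aw).$$
By Lemma 2.3,
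$$\|y-Ty\|\le\big\|g-\tfrac12\Delta\big\|+\big(\tfrac12+s\big)\|\Delta\|\le\Big[1-\tfrac\beta2+\tfrac{s\beta}2+\big(\tfrac12+s\big)(1+s)\beta\Big]\|g\|.$$
The bracket equals $1+\beta s(2+s)$. □

**Proposition 3.3.** *Assume (A1). Then (A2) holds if $A$ is sequentially weakly continuous on $C$, and also if $T$ is sequentially weakly continuous on $X$. In particular, it holds in finite dimension.*

*Proof.* Let $v_k\rightharpoonup z$ and $v_k-Tv_k\to0$. If $T$ is sequentially weakly continuous, then $Tz=z$. Hence $Uz=z$, that is, $z\in\Omega$.

Now let $A$ be sequentially weakly continuous on $C$, and put $q_k=Uv_k$. Proposition 3.2(a) gives $q_k\rightharpoonup z\in C$ and
$$\limsup_k\langle Aq_k,q_k-v\rangle\le0\qquad(v\in C).\tag{3.1}$$
Suppose that $z\notin\Omega$. By Lemma 2.6(a), $\langle Av,z-v\rangle>0$ for some $v\in C$. Pseudo-monotonicity gives $\langle Aq_k,q_k-v\rangle\ge0$ for large $k$, so this quantity tends to $0$ by (3.1).

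For any $x\in C$, the same argument applies to $v+t(x-v)$ with small $t>0$. Subtracting the two limits, we get $\langle Az,x-v\rangle=\lim_k\langle Aq_k,x-v\rangle=0$. Thus $\langle Az,\cdot\rangle$ is constant on $C$. This implies $z\in\Omega$, a contradiction. □

For the sequences of Algorithm 3.1, put
$$d_n=\|x_n-x_{n-1}\|,\qquad D_n=\beta_n(\kappa+1-\beta_n)\|z_n-Tz_n\|^2+\kappa\|y_n-x_{n+1}\|^2,$$
and $E_n=d_n^2+D_{n-1}$ for $n\ge2$.

**Proposition 3.4.** *Assume (A1) and (D).*

(a) *We have $D_n\ge\nu(\beta_n,s)\|x_{n+1}-z_n\|^2$ and $\nu(\beta_n,s)\le1$. In particular, $\alpha<1/3$.*

(b) *We have $\|u_n-x_{n+1}\|+\|w_n-x_{n+1}\|\lesssim\sqrt{D_n}$.*

(c) *If $e\in\mathcal K$ and $1\le m\le N$, then $\langle x_N,e\rangle\ge\langle x_m,e\rangle-\frac12d_m\|e\|$.*

*Proof.* (a) The case $\beta_n=0$ is immediate, so let $\beta=\beta_n>0$ and $g=z_n-Tz_n$. By Proposition 3.2(c), $\|y_n-x_{n+1}\|=\tau\|g\|$ for some $\tau\in[0,1+\beta s(2+s)]$. Then $\|x_{n+1}-z_n\|\le(\beta+\tau)\|g\|$. The function
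$$\tau\mapsto\frac{\beta(\kappa+1-\beta)+\kappa\tau^2}{(\beta+\tau)^2}$$
decreases up to $\tau=1+(1-\beta)/\kappa$ and increases afterwards. So its minimum on the admissible interval is $\nu(\beta,s)$. Its value at $\tau=1$ is at most $1$.

(b) We have $\|w_n-x_{n+1}\|\le\frac{s}{1-s}\|y_n-x_{n+1}\|$ and $\|u_n-w_n\|\le(1+s)\beta_n\|z_n-Tz_n\|$. It remains to note that $\kappa\beta_n^2\le\beta_n(\kappa+1-\beta_n)$.

(c) Taking $v=u+e$ in Proposition 3.2(a) shows that $\langle Tz-z,e\rangle\ge0$ for every $z$. Hence $\langle x_{n+1}-z_n,e\rangle\ge0$, that is,
$$\langle x_{n+1}-x_n,e\rangle\ge\alpha_n\langle x_n-x_{n-1},e\rangle.$$
By induction, $\langle x_{m+k}-x_{m+k-1},e\rangle\ge-\alpha^kd_m\|e\|$. Sum over $1\le k\le N-m$ and use $\alpha/(1-\alpha)\le1/2$. □

The next estimate concerns an arbitrary finite stretch of the iteration. Its one-step inequality is standard [2, 15], and the weights are a finite version of those of Attouch and Cabot [3].

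**Proposition 3.5.** *Assume (A1) and (D). There is $\eta>0$ with the following property. If $1\le m<N$ and $p\in C$ satisfies $\langle Av,v-p\rangle\ge0$ for all $v\in\{u_n,w_n:m\le n<N\}$, then*
$$\|x_N-p\|^2+\eta\sum_{n=m+1}^NE_n\le\big(\|x_m-p\|+d_m\big)^2.\tag{3.2}$$

*Proof.* Put $\nu_*=\inf_n\nu(\beta_n,s)$ and choose $\nu$ with $\alpha(1+\alpha)/(1-\alpha)^2<\nu<\nu_*$. Let
$$\varepsilon=1-\nu/\nu_*,\qquad\Lambda=1+\alpha+\nu(1-\alpha)\in[1,2].$$
Write $h_n=\|x_n-p\|^2$ and $\delta_n=h_n-h_{n-1}$. For $m\le n<N$, apply Proposition 3.2(b) at $z_n$ and at $y_n$, and expand the squared norm of the convex combination $y_n-p$. With Proposition 3.4(a), this gives
$$h_{n+1}\le\|z_n-p\|^2-D_n\le\|z_n-p\|^2-\nu\|x_{n+1}-z_n\|^2-\varepsilon D_n.$$
Moreover,
$$\|z_n-p\|^2=h_n+\alpha_n\delta_n+\alpha_n(1+\alpha_n)d_n^2,\qquad\|x_{n+1}-z_n\|^2\ge(1-\alpha_n)(d_{n+1}^2-\alpha_nd_n^2).$$
Since $\nu\le1$, it follows that
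$$\delta_{n+1}-\alpha_n\delta_n+\nu(1-\alpha_n)d_{n+1}^2-\Lambda\alpha_nd_n^2+\varepsilon D_n\le0.\tag{3.3}$$

Define $t_N=1$ and $t_n=1+\alpha_nt_{n+1}$ for $m\le n<N$. Then $0\le t_n-1\le\alpha/(1-\alpha)\le1/2$. Multiply (3.3) by $t_{n+1}$ and sum over $m\le n<N$. The terms containing $\delta$ add up to $h_N-h_m-(t_m-1)\delta_m$. For $m<n\le N$, the coefficient of $d_n^2$ is
$$\nu-(\Lambda-\nu)(t_n-1)-\nu(t_{n-1}-1)\ge\nu-\frac{\Lambda\alpha}{1-\alpha}=\frac{\nu(1-\alpha)^2-\alpha(1+\alpha)}{1-\alpha}>0.$$
Let $\eta$ be the smaller of this last fraction and $\varepsilon$. Then
$$h_N+\eta\sum_{n=m+1}^NE_n\le h_m+(t_m-1)(\delta_m+\Lambda d_m^2).$$
Since $\delta_m\le2\sqrt{h_m}\,d_m-d_m^2$ and $\Lambda\le2$, inequality (3.2) follows. □

We can now prove the main theorem. When there is no solution, the reference point $p$ is supplied by Lemma 2.6(b) on a convex hull of projected iterates. The fact that $p$ lies in this hull is what limits the returns.

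**Theorem 3.6.** *Assume (A1), (A2) and (D). Let $\{x_n\}$ be generated by Algorithm 3.1, and put $R_N=\max_{n\le N}\|x_n\|$.*

(i) *If $\Omega\ne\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

(ii) *If $\Omega=\emptyset$, then for every $R>0$,*
$$\#\{n\le N:\|x_n\|\le R\}=O(N/\log N)\qquad(N\to\infty).$$

(iii) *If $\Omega=\emptyset$ and $C$ has property (P), then $\|x_N\|\to\infty$ and $\liminf_N\|x_N\|/R_N>0$.*

(iv) *If $\Omega=\emptyset$ and $X$ is finite-dimensional, then every $e_*$ in the relative interior of $\mathcal K$ satisfies $\liminf_N\langle x_N,e_*\rangle/R_N>0$. In particular, $\langle x_N,e_*\rangle\to+\infty$.*

*Proof.* (i) By Lemma 2.6(a), inequality (3.2) holds for all $p\in\Omega$ and all $m<N$. Hence $\sum E_n<\infty$, so $d_n\to0$ and $y_n-Ty_n=y_n-x_{n+1}\to0$. Also $\limsup_N\|x_N-p\|\le\|x_m-p\|+d_m$ for every $m$, so $\lim_n\|x_n-p\|$ exists. By (A2), every weak sequential cluster point lies in $\Omega$. Lemma 2.4 applies.

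(ii) By (A2) and weak sequential compactness,
$$\delta:=\inf\{\|z-Tz\|:\|z\|\le R+1\}>0.$$
Let $n_1<n_2<\cdots$ be the indices $n\ge2$ with $\|x_n\|\le R$. We may assume that there are infinitely many. For such an index, either $\|y_{n-1}-x_n\|\ge1$, or $\|y_{n-1}\|\le R+1$ and hence $\|y_{n-1}-x_n\|\ge\delta$. Therefore
$$b_i:=E_{n_i}\ge d_{n_i}^2+b_0,\qquad b_0:=\kappa\min\{1,\delta^2\}.\tag{3.4}$$

We verify (2.1) with $\ell_i=n_{i+1}-n_i$. Fix $i<j$ and put
$$m=n_i,\qquad N=n_j,\qquad\ell=\max_{i\le l<j}\ell_l,\qquad S=\sum_{n=m+1}^NE_n.$$
Every $n\in(m,N]$ comes at most $\ell$ steps after one of $n_i,\dots,n_{j-1}$. The Cauchy–Schwarz inequality thus gives $\|x_n\|\le R+\sqrt{\ell S}$.

Apply Lemma 2.6(b) to $\operatorname{conv}\{u_n,w_n:m\le n<N\}$, and let $p$ be the resulting point. By Proposition 3.4(b), $\|p\|\lesssim R+\sqrt{\ell S}$. Now (3.2) and (3.4) yield
$$\begin{aligned}\eta S&\le(\|x_m-p\|+d_m)^2-\|x_N-p\|^2\\&\le(2R+d_m)(2R+d_m+2\|p\|)\lesssim b_i+\sqrt{b_i\ell S},\end{aligned}$$
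with constants independent of $i$ and $j$. Hence $S\lesssim b_i\ell$, which implies (2.1). Lemma 2.7 gives $n_Q\ge cQ\log Q$, and (ii) follows.

(iii) By (ii), $R_N\to\infty$. Fix $v_0\in C$. Let $C_N$ be the closed convex hull of
$$\{u_n,w_n:1\le n<N\}\cup\{v\in C:\|v-v_0\|\le\sqrt{R_N}\},$$
and let $p_N\in C_N$ be given by Lemma 2.6(b). Put $P_N=\|p_N\|$ and $c_0=\|x_1\|+d_1$. By (3.2),
$$\|x_n-p_N\|^2+\eta\sum_{k=2}^nE_k\le(P_N+c_0)^2\qquad(2\le n\le N).\tag{3.5}$$
In particular $R_N\le2P_N+c_0$, so $P_N\to\infty$.

Every weak sequential cluster point $e$ of $\{p_N/P_N\}$ belongs to $\mathcal K$. Indeed, let $v\in C$. Then $v+e$ is a weak limit of points $v+(p_N-v)/P_N\in C$. Also $v\in C_N$ for large $N$, so $\langle Av,v-p_N\rangle\ge0$, and division by $P_N$ gives $\langle Av,e\rangle\le0$. Property (P) ensures that $e\ne0$.

We claim that
$$\liminf_N\frac{\langle x_N,p_N\rangle}{P_N^2}>0.\tag{3.6}$$
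Otherwise, choose a subsequence along which this quotient has nonpositive upper limit and $p_N/P_N\rightharpoonup e$. Along it, (3.5) gives
$$\|x_N\|^2+\eta\sum_{k=2}^NE_k\le2\langle x_N,p_N\rangle+2c_0P_N+c_0^2\le o(P_N^2).$$
By Proposition 3.4(c), uniformly for $2\le n\le N$,
$$\langle x_n,e\rangle\le\langle x_N,e\rangle+\tfrac12d_n\|e\|\le o(P_N).$$
By Proposition 3.4(b), an upper bound $o(P_N)$ also holds for $\langle u_n,e\rangle$ and $\langle w_n,e\rangle$, uniformly for $n<N$. The remaining generators of $C_N$ have norm at most $\|v_0\|+\sqrt{R_N}=o(P_N)$. Since $p_N\in C_N$, we conclude that $\langle p_N,e\rangle\le o(P_N)$. This contradicts $\langle p_N,e\rangle/P_N\to\|e\|^2>0$.

Thus (3.6) holds, and $\|x_N\|\gtrsim P_N\gtrsim R_N$ for large $N$.

(iv) Suppose that $\langle x_N,e_*\rangle/R_N$ has nonpositive upper limit along a subsequence. We may assume that $p_N/P_N\to e\in\mathcal K$ in norm along it. By (3.6) and $\|x_N\|\le2P_N+c_0$, we then have $\langle x_N,e\rangle\gtrsim R_N$ for large $N$.

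Since $e_*+e\in\mathcal K$ and $e_*$ is a relative interior point, $e_*-\varepsilon e\in\mathcal K$ for some $\varepsilon>0$. By Proposition 3.4(c), $\langle x_N,e_*-\varepsilon e\rangle$ is bounded below. Hence $\langle x_N,e_*\rangle\gtrsim R_N$ for large $N$ along the subsequence, a contradiction. □

**Remark 3.7.** Part (i) contains Theorems 3.4 and 3.5 of [18]. Proposition 3.3 covers the weak continuity hypothesis there, whether it is imposed on $T$ or on $A$. It remains to check (D).

Put $L^*=1+3s+s^2$ and $b=\beta_n$. Condition (D2) of [18] implies, for a fixed $\sigma>0$, that
$$b\big[1+2(1+b^{-2})L^{*2}(\alpha(1+\alpha)+\sigma)\big]\le1.$$
Hence
$$\alpha(1+\alpha)+\sigma\le\frac{b(1-b)}{2(1+b^2)L^{*2}}\le\frac18.$$
In the definition of $\nu(b,s)$ we have $b+t\le(1+b)(1+s)^2$ and $\kappa+1-b\ge2(1-b)/(1+s)$. Also $4L^{*2}\ge3(1+s)^5$ for $s\in[0,1]$. Consequently
$$\nu(b,s)\ge\frac{2b(1-b)}{(1+b)^2(1+s)^5}\ge\frac32\big(\alpha(1+\alpha)+\sigma\big).$$
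Since $(1-\alpha)^{-2}\le64/49<3/2$, condition (D) follows. For example, when $\beta_n\equiv s=1/2$, condition (D2) forces $\alpha<0.014$, whereas (D) allows $\alpha=0.16$.

We next show that part (iii) fails without property (P). The construction starts from the idea of Edelstein's isometry [10], whose coordinates rotate ever more slowly about a centre lying outside the space. Tseng's method damps such rotations. We therefore restore the fast rotations from time to time with energy taken from a slower one.

The first step is to construct the amplitudes of the rotations. Let $\Sigma$ be a measure space with a measurable frequency function $\varphi:\Sigma\to(0,1]$. For a real function $\xi(t,x)$, smooth in $t$, put
$$\mathcal A(\xi)=\|\varphi\xi\|^2+\|\xi'/\varphi\|^2+\|\xi''/\varphi\|^2,\qquad\mathcal D(\xi)=-\int_\Sigma\xi\xi'.$$
Primes denote derivatives in $t$, and norms are taken in $L^2(\Sigma)$. Both quantities are additive over disjoint parts of $\Sigma$, and $|\mathcal D|\le\mathcal A$.

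**Proposition 3.8.** *There exist a $\sigma$-finite space $\Sigma$, functions $\varphi$ and $\xi$ as above (for $t\ge0$), a measurable function $a:\Sigma\to[0,\infty)$, a positive function $V(t)$ and integers $N_J\to\infty$ with the following properties. For integers $k\ge1$, write $Z_k(t)=\mathrm e^{-ik\varphi t}\xi(t)-a$.*

(a) *$\mathcal A(\xi)\lesssim V\lesssim\mathcal D(\xi)$ and $|V'|\lesssim V$.*

(b) *$\varphi a\in L^2$ and $a\notin L^2$. For each $k$, we have $Z_k(t)\in L^2$ for all $t$, and $\sup_J\|Z_k(N_J)\|<\infty$.*

(c) *$\|Z_k(t)-Z_k(t')\|^2\gtrsim\max\{V(t),V(t')\}\min\{1,k^2|t-t'|^2\}$, uniformly in $k,t,t'$.*

*Proof.* **Step 1: a pulse.** Consider $(0,\infty)$ with Lebesgue measure and $\varphi(x)=\mathrm e^{-x}$. Choose a smooth real $\Phi$ supported in $[0,1]$ with $\int\Phi^2=1$. Choose a smooth $m:\mathbb R\to[1,\infty)$ with $m(t)=1$ for $t\ge0$ and $m(t)=-t$ for $t\le-2$. Define
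$$b(t)=\exp\Big(-\frac14\int_0^t\frac{d\tau}{m(\tau)}\Big),\qquad Y(t,x)=b(t)\,\Phi\big(x-\tfrac12\log m(t)\big),\qquad\psi=\frac{b^2}{m}.$$
Then $\mathcal D(Y)=\psi/4$. Moreover, $\psi(t)=\|Y(t)\|^2=\mathrm e^{-t/2}$ for $t\ge0$, and $\psi(t)\asymp|t|^{-1/2}$ for $t\le-2$.

Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $S\ge2$ put $Y_S=\theta(t/S)Y$ and $\psi_S=\theta(t/S)\psi$. The first two derivatives of $\log b$, $\log m$ and $\theta(t/S)$ are $O(1/m)$, uniformly in $S$. So $\|Y_S'\|+\|Y_S''\|\lesssim b/m$. On the support of $Y(t)$ we have $\varphi\asymp m(t)^{-1/2}$. Hence there is $K_0\ge1$, independent of $S$, such that
$$\mathcal A(Y_S)+|\psi_S'|+|\psi_S''|\le K_0\psi.\tag{3.7}$$

**Step 2: the parameters.** Put $N_0=1$. For $J=1,2,\dots$, make the following choices in order.

- Put $\gamma_J=4^{-J}/N_{J-1}$.
- Choose an integer $\tau_J\ge1$ with $\sum_{j<J}a_j\exp(-\varphi_j^2\tau_J)\le1$.
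- Choose $S_J\ge2$ with $K_0(\tau_J+2)\sup_{t\le-S_J}\psi(t)\le\gamma_J^2/16$.
- Choose a multiple $N_J$ of $N_{J-1}$ with $N_J\ge N_{J-1}+\tau_J+2S_J+100$ and $N_J\ge2\pi/\gamma_J$.
- Put $\varphi_J=2\pi/N_J$ and $a_J=\gamma_J/\varphi_J\ge1$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $|\chi'|\le2$, equal to $1$ on each $[N_J-\tau_J,N_J]$, and supported in the union of the intervals $[N_J-\tau_J-1,N_J+1]$.

**Step 3: atoms and pulses.** The first part of $\Sigma$ consists of unit atoms $j\ge1$. On the atom $j$ put $\varphi=\varphi_j$ and $a=a_j$, and let $\xi=\xi_j$ solve
$$\xi_j'=\varphi_j^2(\chi a_j-\xi_j),\qquad\xi_j(0)=a_j.$$
Then $a_j\exp(-\varphi_j^2t)\le\xi_j(t)\le a_j$. So $B:=\sum_j\varphi_j^2\xi_j^2$ satisfies
$$B\le\sum_j\gamma_j^2\le\frac1{15},\qquad B(t)\ge\frac{\gamma_J^2}4\quad\text{for }t\le N_J.$$

Next, for each $J$ and each integer $l\in[N_J-\tau_J-1,N_J]$, add a copy of the space of Step 1. On it put $a=0$ and $\xi(t)=Y_{S_J}(t-l)$. Call this pulse *active* if $t-l\ge-S_J$, and *starting* if $-2S_J<t-l<-S_J$. Let $\Pi$ and $\Pi_0$ be the sums of $\psi(t-l)$ over the active and the starting pulses, respectively.

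The pulses of stage $J$ vanish for $t\le N_{J-1}$, and can be starting only for $t\in(N_{J-1},N_J)$. The choice of $S_J$ therefore gives $K_0\Pi_0\le B/4$. On the support of $\chi$, some pulse has $t-l\in[0,1]$, so $\Pi\ge1/2$ there.

The atoms contribute at least $B/2-\frac12\chi^2\sum_j\gamma_j^2$ to $\mathcal D$. Atoms and pulses together thus satisfy
$$\mathcal D\ge\frac B2-\frac{\chi^2}{30}+\frac\Pi4-K_0\Pi_0\ge\frac{B+\Pi}8.$$
Put $V=B+\sum_{J,l}\psi_{S_J}(t-l)$. Then $B+\Pi\le V\le2(B+\Pi)$, so $\mathcal D\ge V/16$. The identities
$$\xi_j'/\varphi_j=\chi\gamma_j-\varphi_j\xi_j,\qquad\xi_j''/\varphi_j=\chi'\gamma_j-\varphi_j\xi_j'$$
show that the atoms contribute $O(V)$ to $\mathcal A$. Since $\varphi_j\le1$, this also gives $|B'|+|B''|\lesssim V$. Together with (3.7), we obtain $\mathcal A\lesssim V$ and $|V'|+|V''|\lesssim V$.

**Step 4: separation.** Finally add the interval $[1/2,1]$, with $\varphi(x)=x$, $a=0$ and $\xi(t,x)=\varepsilon\sqrt{V(t)}$. Its contribution to $\mathcal A$ is $O(\varepsilon^2V)$. So (a) holds for a small fixed $\varepsilon>0$. For $f,g>0$ and real $u$,
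$$\int_{1/2}^1|f-g\mathrm e^{iux}|^2dx=\frac{(f-g)^2}2+2fg\int_{1/2}^1(1-\cos ux)\,dx\gtrsim\max\{f^2,g^2\}\min\{1,u^2\}.$$
Hence this part of $\Sigma$ alone gives (c).

**Step 5: returns.** We have $\varphi a\in L^2$ because $\sum\gamma_j^2<\infty$, and $a\notin L^2$ because $a_j\ge1$. On the atom $j$,
$$|Z_k(t)|\le a_j(\varphi_j^2t+k\varphi_jt)\le2k\gamma_jt.$$
Only finitely many pulses are nonzero at any time, so $Z_k(t)\in L^2$.

Now let $t=N_J$. For $j>J$ the last bound is at most $2k4^{-j}$. For $j\le J$ we have $\mathrm e^{-ik\varphi_jN_J}=1$, and
$$a_J-\xi_J(N_J)\le2\pi\gamma_J,\qquad\sum_{j<J}\big(a_j-\xi_j(N_J)\big)\le\sum_{j<J}a_j\exp(-\varphi_j^2\tau_J)\le1.$$
The second estimate holds because $\chi=1$ on $[N_J-\tau_J,N_J]$. Distinct pulses have distinct integers $l$, so they contribute at most $\sum_{r\ge0}\mathrm e^{-r/2}<3$ to each of $\|Z_k(N_J)\|^2$ and $V(N_J)$. Thus $V(N_J)\le4$, which also bounds the part added in Step 4. This proves (b). □

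**Theorem 3.9.** *There exist a Hilbert space $X$, a closed subspace $C$ and an operator $A:X\to X$ with Lipschitz constant $L<1$ such that:*

(i) *the restriction of $A$ to $C$ is affine and monotone, so that (A1) and (A2) hold with $\mu=1$;*

(ii) *$\Omega=\emptyset$;*

(iii) *for some $x_1\in X$, Tseng's sequence $x_{n+1}=Tx_n$ with $\mu=1$ has a bounded subsequence.*

*Proof.* Take the objects of Proposition 3.8, and regard $H=L^2(\Sigma;\mathbb C)$ as a real Hilbert space. Let $k$ be a large integer. All implied constants below are independent of $k$. Put $\vartheta=\varphi/(2k)$ and
$$G\zeta=2i\tan\vartheta\,(\zeta+a)\qquad(\zeta\in H).$$
By Proposition 3.8(b), $G$ maps $H$ into $H$ and has no zero. Its linear part is skew and has norm at most $2/k$.

For $n\ge0$ put $t_n=n/k^2$, $\zeta_n=Z_k(t_n)$ and $\rho_n=\sqrt{V(t_n)}/k$. Since $|V'|\lesssim V$, we have $\rho_n\asymp\rho_m$ for $|n-m|\le k$. Write $\xi_n^\pm=\xi(t_n)\pm\xi(t_{n+1})$ and define
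$$g_n=\zeta_n-\zeta_{n+1}=\mathrm e^{-i(2n+1)\vartheta}\big(i\xi_n^+\sin\vartheta+\xi_n^-\cos\vartheta\big),$$
$$q_n=\mathrm e^{-i(2n+1)\vartheta}\frac{i\xi_n^-}{2\sin\vartheta},\qquad r_n=\tfrac12g_n+q_n.$$
Direct substitution gives
$$G(\zeta_n-r_n)=g_n,\qquad\langle q_n,g_n\rangle=\frac12\int_\Sigma\xi_n^+\xi_n^-=\int_{t_n}^{t_{n+1}}\mathcal D(\xi)\,dt\gtrsim\rho_n^2.\tag{3.8}$$

From $\mathcal A(\xi)\lesssim V$ we get
$$\|q_n\|\lesssim k\|\xi_n^-/\varphi\|\lesssim\rho_n,\qquad\|g_n\|\lesssim\|\varphi\xi_n^+\|/k+\|q_n\|\lesssim\rho_n,$$
$$\|q_{n+1}-q_n\|\lesssim\|q_n\|/k+k\|(\xi_{n+1}^--\xi_n^-)/\varphi\|\lesssim\rho_n/k.$$
The first identity in (3.8) then gives $\|g_{n+1}-g_n\|\lesssim\rho_n/k$. Hence $\|r_{n+1}-r_n\|\lesssim\rho_n/k$. Furthermore,
$$\|r_n\|^2-\|r_n-g_n\|^2=2\langle q_n,g_n\rangle\gtrsim\rho_n^2.$$
It follows that $\|r_n\|\asymp\rho_n$ and $\|r_n-g_n\|\le\sigma\|r_n\|$, with $\sigma\in(0,1)$ independent of $n$ and $k$.

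Put $c_n=r_n-G\zeta_n$. Since $\|G\zeta_n-g_n\|\le2\|r_n\|/k$, we obtain
$$\|c_n\|\le\big(\sigma+O(1/k)\big)\|r_{n-1}\|\qquad(n\ge1).\tag{3.9}$$
Also $\|c_n\|\lesssim\rho_n$ and $\|c_{n+1}-c_n\|\lesssim\rho_n/k$. By Proposition 3.8(c),
$$\|c_n-c_m\|\lesssim\max\{\rho_n,\rho_m\}\min\{1,|n-m|/k\}\lesssim\frac1k\|\zeta_n-\zeta_m\|.$$
Lemma 2.5 provides $F:H\to H$ with Lipschitz constant $O(1/k)$ and $F\zeta_n=c_n$ for all $n$.

Fix $\lambda\in(\sqrt\sigma,1)$. Let $Q(y,r)$ be the projection of $y\in H$ onto the closed ball of radius $r\ge0$ about the origin. Then $\|Q(y,r)-Q(y',r')\|\le\|y-y'\|+|r-r'|$. Set
$$X=H\times H,\qquad C=H\times\{0\},\qquad A(\zeta,h)=\big(G\zeta+Q(F\zeta,\lambda\|h\|),\ \lambda\zeta\big).$$
The Lipschitz constant of $A$ is at most $\lambda+O(1/k)$. Fix $k$ so large that this number is less than $1$ and the factor in (3.9) is at most $\lambda^2$.

On $C$ we have $A(\zeta,0)=(G\zeta,\lambda\zeta)$. Together with Proposition 3.3, this proves (i). A solution would be a zero of $G$, which proves (ii).

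Finally put $x_n=(\zeta_n,\lambda r_{n-1})$ for $n\ge1$. By (3.9), $Ax_n=(r_n,\lambda\zeta_n)$, so $Ux_n=(\zeta_n-r_n,0)$. By (3.8), $AUx_n=(g_n,\lambda(\zeta_n-r_n))$. Therefore
$$Tx_n=(\zeta_n-g_n,\lambda r_n)=x_{n+1}.$$
For $n=k^2N_J$, the vectors $\zeta_n=Z_k(N_J)$ are bounded. So are the vectors $r_{n-1}$, because $V(N_J)\le4$ by Step 5 above. This proves (iii). □

## 4. EXAMPLES

Both examples are worked out exactly. The first concerns the stopping criteria commonly used in numerical experiments.

**Example 4.1.** Let $X=C=\mathbb R^3$ and
$$A(x)=\mathrm e^{-\|x\|^2}\big(-x^{(2)},\,x^{(1)},\,-1\big).$$
This is a positive multiple of a monotone affine operator, as in the test problems of [6, 18]. It is Lipschitz and pseudo-monotone, but it is not monotone on the third coordinate axis. Here $\Omega=\emptyset$, and $\mathcal K$ is the ray spanned by $(0,0,1)$. Under (D), Theorem 3.6(iv) gives $x_n^{(3)}\to+\infty$.

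On the other hand,
$$d_{n+1}\le\alpha d_n+\mu(\|Au_n\|+\|Aw_n\|).$$
Since $A$ is bounded, $u_n$ and $w_n$ stay within a bounded distance of $x_n$. Since $A$ vanishes at infinity, both $\|x_n-x_{n-1}\|$ and $\|x_n-P_C(x_n-\mu Ax_n)\|$ tend to zero. A stopping test based on either quantity is therefore eventually passed, although the problem has no solution.

**Example 4.2.** Take constant parameters $\alpha\in[0,1)$ and $\beta\in[0,1]$. As $s\to0$,
$$\nu(\beta,s)\to\nu_0:=\frac{1+2\beta-\beta^2}{(1+\beta)^2}.$$
Thus (D) holds for all small stepsizes if $\alpha(1+\alpha)<\nu_0(1-\alpha)^2$. We show that under the reverse strict inequality, no stepsize guarantees convergence.

Let $X=C=\mathbb C$ and $Ax=i\varepsilon x/\mu$ with $0<\varepsilon\le\mu L$. This operator is monotone and $L$-Lipschitz, and $\Omega=\{0\}$. Put $g=i\varepsilon+\varepsilon^2$ and $t=(1-g)(1-\beta g)$. Algorithm 3.1 becomes $x_{n+1}=t((1+\alpha)x_n-\alpha x_{n-1})$.

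Let $\zeta$ be the root of $\zeta^2=t((1+\alpha)\zeta-\alpha)$ that tends to $1$ as $\varepsilon\to0$. Two partial fraction expansions of $1/(1-t)$ give
$$\frac1{1+\beta}\Big(\frac1g+\frac{\beta}{1+\beta-\beta g}\Big)=\frac1{1-\alpha}\Big(\frac1{1-\zeta}+\frac{\alpha^2}{\zeta-\alpha}\Big).$$
The real part of the left side tends to $(1+\nu_0)/2$. Hence
$$\frac{1-|\zeta|^2}{|1-\zeta|^2}=2\operatorname{Re}\frac1{1-\zeta}-1\longrightarrow\frac{\nu_0(1-\alpha)^2-\alpha(1+\alpha)}{1-\alpha}<0.$$
So $|\zeta|>1$ for small $\varepsilon$, and $x_n=\zeta^n$ is an unbounded run on a solvable problem. A bound on the inertia is therefore needed before divergence can be interpreted as unsolvability.

## 5. CONCLUSIONS

Under (A1), (A2) and (D), the inertial normal S-type Tseng algorithm converges weakly to a solution when one exists. Otherwise it spends a vanishing fraction of its iterations in each bounded set. In finite dimension, and under property (P), a single bounded subsequence already implies solvability and weak convergence of the whole sequence. This implication fails in general Hilbert spaces.

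We do not know whether the bound $O(N/\log N)$ is optimal. The example of Theorem 3.9 takes $\mu L$ close to $1$, and its monotonicity and weak continuity are established only on $C$. We have not decided whether infinitely many returns can occur for small $\mu L$, or for operators that are pseudo-monotone and weakly continuous on all of $X$.

## REFERENCES

[1] S. Adly, E. Ernst and M. Théra, Well-positioned closed convex sets and well-positioned closed convex functions. *J. Global Optim.* **29** (2004) 337–351.

[2] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001) 3–11.

[3] H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **184** (2020) 243–287.

[4] J.B. Baillon, R.E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. *Houston J. Math.* **4** (1978) 1–9.

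[5] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer (2011).

[6] R.I. Boţ, E.R. Csetnek and P.T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. arXiv:1808.08084.

[7] R.I. Boţ, M. Sedlmayer and P.T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886.

[8] H. Chen, A new extragradient method for generalized variational inequality in Euclidean space. *Fixed Point Theory Appl.* **2013** (2013) 139.

[9] J.-P. Crouzeix, Pseudomonotone variational inequality problems: existence of solutions. *Math. Program.* **78** (1997) 305–314.

[10] M. Edelstein, On non-expansive mappings of Banach spaces. *Proc. Cambridge Philos. Soc.* **60** (1964) 439–447.

[11] K. Goebel and W.A. Kirk, *Topics in Metric Fixed Point Theory*. Cambridge University Press (1990).

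[12] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations. *Acta Math.* **115** (1966) 271–310.

[13] G.M. Korpelevich, The extragradient method for finding saddle points and other problems. *Matecon* **12** (1976) 747–756.

[14] H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **77** (2020) 491–508.

[15] J.J. Maulén, I. Fierro and J. Peypouquet, Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791.

[16] J.-W. Peng, J.-J. Luo and A. Adamu, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370.

[17] D.R. Sahu, Applications of the S-iteration process to constrained minimization problems and split feasibility problems. *Fixed Point Theory* **12** (2011) 187–204.

[18] D.R. Sahu and A.K. Singh, Inertial normal S-type Tseng's extragradient algorithm for solution of variational inequality problems. *RAIRO Oper. Res.* **55** (2021) 2165–2180.

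[19] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000) 431–446.

[20] M. Wang, H. Liu and J. Yang, A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389.

[21] Y.J. Wang, N.H. Xiu and J.Z. Zhang, Modified extragradient method for variational inequalities and verification of solution existence. *J. Optim. Theory Appl.* **119** (2003) 167–183.
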